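# The Query Complexity of Local Graph Clustering with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy node labels are known to improve diffusion methods for local graph clustering. We determine what they are worth to the best possible local algorithm. We work in the local random graph model at constant average degree, with a cluster of size $k$ inside a much larger graph. For every distribution of the surrounding graph there is an exponent $\kappa$ with two properties. With $k^{\kappa+o(1)}$ queries, one can recover almost all of the 2-core of the cluster without false positives. With $k^{\kappa-\Omega(1)}$ queries, every adaptive algorithm has vanishing F1 score. Informative labels, however weak, lower $\kappa$ unless it already equals 1. When the surrounding graph is Erdős–Rényi, we compute $\kappa$ exactly from the moments of a belief propagation recursion. For large degrees, we also find the sharp threshold above which $k^{1+o(1)}$ queries suffice whatever the surrounding graph. With informative labels, this threshold lies strictly below the Kesten–Stigum bound.

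## 1 Introduction

A local clustering algorithm receives one node of a very large graph and must find the cluster around it while reading only a small part of the graph [2, 3]. The classical guarantees require the cluster to have few external edges. When most edges of its nodes lead outside, an exploration from the seed soon spends nearly all of its effort in the wrong place.

Back de Luca, Fountoulakis and Yang [1] proposed to address this with noisy labels, which serve as an abstraction of any additional information about the nodes. They asked how and when such labels help. For a random cluster of size $k$ with internal degree $\omega(\sqrt{k\log k})$, they gave conditions under which down-weighting the edges between differently labelled nodes improves the F1 score of flow diffusion.

This result compares two particular algorithms. It does not say how the labels should best be used, or what remains impossible when they are available. We study both questions for sparse clusters.

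***The Cost of Local Clustering with Noisy Labels:*** *Given a seed node and labels of a known accuracy, how many nodes must an algorithm inspect in order to recover the cluster?*

Our contributions are:

1. For every distribution of the graph outside the cluster, we prove matching upper and lower bounds $k^{\kappa\pm o(1)}$. The lower bound is unconditional and applies to all adaptive algorithms. The upper bound is attained by repeating one rule of constant size.
2. We show that labels help in every such environment. They lower $\kappa$ by at least an explicit multiple of the Kullback–Leibler divergence between the two label distributions, until $\kappa$ reaches 1.
3. For an Erdős–Rényi environment, we give a formula for $\kappa$. It holds for all degrees and label accuracies, including critical ones.
4. We locate the threshold for almost linear cost in the worst environment. Let $c$ and $d$ be the internal and total degrees of the cluster, and let $\chi^2$ be the chi-squared divergence of the labels. For large $d$, the threshold for $\lambda=c^2/d$ is the root in $(0,1]$ of $(1+\chi^2)\lambda e^{1-\lambda}=1$.

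Our setting is narrower than that of [1] in two respects: the labels are flipped independently, and the graph is much larger than the cluster (see Remark 2.2).

### 1.1 Related work

The local random model was used in [4, 5, 1] to analyze specific diffusions. Those works give no lower bound for general local algorithms.

The closest work on the statistical side concerns belief propagation for one hidden community [6, 7]. Saad and Nosratinia [8] showed that side information divides the threshold of belief propagation by $1+\chi^2$. Our likelihood ratio recursion and its second moment calculation are adapted from these papers. Their algorithms process the entire graph, and their converses for local methods concern estimators that classify each node from a small ball around it. Our algorithms start from a seed, and may follow long paths and find cycles. Side information has also been studied for block models [9, 10] and for graphs whose clusters have low conductance [11].

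Chin, Mossel, Sohn and Wein [12] showed that counting walks in the entire graph passes the Kesten–Stigum bound when the communities are much smaller than $\sqrt n$. Query bounds for dense planted subgraphs appear in [13, 14]. See also [15] on a threshold of Kesten–Stigum type and the birthday scale.

Several of our tools are classical. The use of collisions, in both algorithms and lower bounds, comes from property testing [16]. Searching a noisy tree is the subject of sequential decoding [17, 18], and a related detection problem is treated in [19]. Our use of Hölder's inequality follows Arıkan's guessing inequality [18]. The exponential tilt is that of Biggins [20], and the ladder decomposition is from [21].

## 2 Notations and background

**Definition 2.1 (Sparse local random model).** Fix $c>1$, $b>0$ and $a_0,a_1\in(0,1)$. Fix also a distribution $\mu$ on rooted, connected, locally finite graphs, called the *environment*.

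- The target cluster $K$ has $k$ nodes. Each pair of them is joined independently with probability $c/k$.
- Each node of $K$ is joined to the roots of $\mathrm{Poi}(b)$ new independent samples from $\mu$. The nodes of these samples are the *outside* nodes.
- Each node $v$ receives an independent label $\tilde y_v$. Its law is $P=\mathrm{Bernoulli}(a_1)$ in $K$ and $Q=\mathrm{Bernoulli}(1-a_0)$ outside.
- The seed $s$ is uniform in $K$.

**Remark 2.2.** This is the model of [1] with $p=c/k$ and $q=b/n$, in the limit $n\to\infty$, when the neighborhood of a random outside node converges in law to $\mu$. If outside pairs are joined with probability $h/n$, then $\mu$ is $\mathrm{PGW}(h)$, the Galton–Watson tree with $\mathrm{Poi}(h)$ offspring. In that case, coupling one query at a time shows that $T$ queries receive the same answers in both models, except with probability $O(T(T+k)/n)$. Our results for this environment therefore hold once $n\ge k^{2\kappa+1}$.

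Logarithms are natural, and asymptotics refer to $k\to\infty$ unless stated otherwise. We write $d=b+c$, $\lambda=c^2/d$, $\ell(y)=P(y)/Q(y)$, and
$$D=\mathbb E_P\log\ell,\qquad \chi^2=\mathbb E_Q\ell^2-1=\frac{(a_0+a_1-1)^2}{a_0(1-a_0)}.$$

Initially only the seed is *discovered*. A *query* at a discovered node returns its label and its list of neighbors, which become discovered. Node names are random and carry no information. An algorithm knows the parameters, may be randomized and adaptive, and outputs a set $C$ of discovered nodes. We use the standard score $\mathrm{F1}(C)=2|C\cap K|/(|C|+|K|)$.

At constant degree, part of $K$ is not even connected to the seed. Our target is the *core* of $K$, the largest subgraph of $G[K]$ with minimum degree at least 2. Let $\pi>0$ solve $\pi=1-e^{-c\pi}$. By [22], in probability,
$$|\mathrm{core}|/k\to\rho:=1-(1+c\pi)e^{-c\pi}.\tag{1}$$
Here $\pi$ is the survival probability of $\mathrm{PGW}(c)$, and $\rho$ is the probability that at least two children of its root have infinitely many descendants.

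**Definition 2.3.** The core can be *recovered with exponent $x$* if the following holds for every $\eta>0$ and all large $k$. Some algorithm makes at most $k^{x+\eta}$ queries and, conditionally on $s\in\mathrm{core}$, outputs with probability at least $1-\eta$ a set $C\subseteq\mathrm{core}$ with $|C|\ge(1-\eta)|\mathrm{core}|$.

The resulting F1 score approaches $2\rho/(1+\rho)$, which is about $0.98$ already for $c=5$.

The *tree model* is obtained from Definition 2.1 by replacing $G[K]$ with a $\mathrm{PGW}(c)$ tree rooted at the seed. We still call this tree $K$. Let $\mathbb P_1$ be the law of the resulting labelled graph, and let $\mathbb P_0$ be the law of a sample from $\mu$ with independent $Q$ labels.

## 3 Noisy labels reduce the cost of local clustering

We begin with an informal discussion. Every edge that leaves $K$ is a bridge, so every cycle through the seed lies in $K$. By the birthday paradox, such cycles appear once about $\sqrt k$ nodes of $K$ have been visited. Until then the algorithm is effectively in the tree model, and it needs the labels to decide which branches deserve attention. We measure how well this can be done as follows.

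**Definition 3.1.** A *filter of size $B$* is an algorithm on a rooted labelled graph that makes at most $B$ queries, beginning with the root, and returns at most $B$ discovered but unqueried nodes. Its *gain* $A$ is the expected number of returned nodes in $K$ under $\mathbb P_1$. Taking the infimum over all filters with $A>1$, set
$$\alpha=\inf\frac{\log B}{\log A},\qquad \kappa=\max\Big\{1,\frac{\alpha}{2}\Big\}.$$

We have $\alpha\ge1$ because $A\le B$. We have $\alpha<\infty$ because one may return the neighbors of the root whenever its degree is below a large constant. The main steps of our algorithm are summarized below, and Appendix A gives the details.

**Input:** a seed $s$ and a filter.

1. Color one branch at the seed red and the others blue.
2. Apply the filter to the colored nodes, then to the nodes it returns, and so on. Colors are inherited.
3. Collect the new nodes adjacent to both colors. Color half of them red and half blue, and return to Step 2.
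4. Once there are nearly $k$ such nodes, run a short breadth-first search from them. Return the 2-edge-connected component of $s$ in the explored graph.

**Remark 3.2 (Locality).** With the explicit filters of Appendices B and C, the running time is the total length of the neighbor lists received, up to logarithmic factors.

**Theorem 3.3.** *For every environment $\mu$, the following hold.*

1. *The core can be recovered with exponent $\kappa$.*
2. *For every $\eta>0$, any algorithm that makes at most $k^{\kappa-\eta}$ queries has $\mathrm{F1}(C)\to0$ in probability.*
3. *If $\kappa_0$ is the exponent of the same model without labels, then*
$$\kappa\le\max\Big\{1,\ \kappa_0-\frac{D}{2\log c}\Big\}.$$

Parts 1 and 2 describe an abrupt transition. Below the exponent, no algorithm even sees a constant fraction of the cluster. Above it, almost the entire core is identified. Part 3 answers the question of when labels help: they give a polynomial saving whenever $a_0+a_1\ne1$ and $\kappa_0>1$.

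### 3.1 The exact exponent in a random environment

Let $\mu=\mathrm{PGW}(h)$ with $h>0$. The choice $h=b$ is the usual hidden community model. The choice $h=d$ makes degrees uninformative. Define random variables by $L_0=1$ and
$$L_{t+1}=\ell(\tilde y)\,e^{h-d}\prod_{i=1}^{N}\frac{b+cL_t^{(i)}}{h},\tag{2}$$
where $\tilde y\sim Q$, $N\sim\mathrm{Poi}(h)$ and the copies $L_t^{(i)}$ of $L_t$ are all independent. For $\beta\ge1$ let
$$\Psi_t(\beta)=h\Big(\frac ch\Big)^{\beta}\,\mathbb E L_t^\beta,\qquad \Psi(\beta)=\sup_t\Psi_t(\beta),\qquad \beta_*=\inf\{\beta>1:\Psi(\beta)\le1\}.$$

**Theorem 3.4.** *If $\mu=\mathrm{PGW}(h)$, then $\alpha=\beta_*/(\beta_*-1)$, which is read as 1 when $\beta_*=\infty$. Hence*
$$\kappa=\max\Big\{1,\ \frac{\beta_*}{2(\beta_*-1)}\Big\}.$$

The proof also identifies optimal label-based edge weights. A directed edge $(u,v)$ receives $c/h$ times the likelihood ratio of $u$, computed by (2) from the branches below $u$ other than that of $v$. The filter selects paths according to the product of their weights.

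### 3.2 A sharp threshold for arbitrary environments

Assume $\chi^2>0$, and let $\lambda_*\in(0,1)$ solve $(1+\chi^2)\lambda_*e^{1-\lambda_*}=1$.

**Theorem 3.5.**

1. *If $\lambda<\lambda_*$, then $\omega:=(1+\chi^2)\lambda e^{1-\lambda}<1$, and the environment $\mathrm{PGW}(d)$ has*
$$\kappa\ge1+\frac{\log(1/\omega)}{2\log c}.$$
2. *If $\lambda>\lambda_*$ and $d\ge d_0(\lambda,a_0,a_1)$, then the core can be recovered with exponent 1 in every environment. The algorithm does not depend on $\mu$, and its guarantee is uniform in $\mu$.*

The Kesten–Stigum bound corresponds to $\lambda=1$. Weak labels give $\lambda_*=1-\sqrt2\,\chi+O(\chi^2)$, and strong labels give $\lambda_*\sim1/(e\chi^2)$. By uniformity, $\mu$ may vary with $k$ in part 2. In particular, the rest of the graph may consist of other clusters like $K$.

## 4 Examples

**The effect of label accuracy.** Take $c=5$, $b=95$ and $h=100$, so that 95% of the edges at a typical cluster node lead outside. Without labels, $L_t\equiv1$ and $\kappa_0=\log d/(2\log c)\approx1.43$. With $a_0=a_1=0.7$, Theorems 3.3 and 3.5 give $1.02\le\kappa\le1.33$. These labels save a polynomial factor, but no algorithm can make the cost almost linear. With $a_0=a_1=0.9$, Theorem 3.3 gives $\kappa=1$.

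**Labels along a path are not enough.** Let $h=d$. Suppose that a node at depth $m$ is returned exactly when the labels of its $m$ ancestors lie in a set $\mathcal A$. The gain is $A=c^mP^m(\mathcal A)$, and under $\mathbb P_0$ the expected number of returned nodes is $B'=d^mQ^m(\mathcal A)$. Cauchy–Schwarz gives
$$A^2\le\big(\lambda(1+\chi^2)\big)^mB'.$$
Such rules miss our criterion $A^2\ge B'$ for almost linear cost (Lemma A.4) whenever $\lambda<1/(1+\chi^2)$. Since $\lambda_*<1/(1+\chi^2)$, the labels in side branches give a strictly better threshold.

## 5 Conclusion

We determined the number of queries needed for local clustering with noisy labels in the sparse local random model, up to a factor $k^{o(1)}$. We leave open the size of this factor, and the case in which the graph is too small for the edges leaving the cluster to behave as bridges.

## Appendix A. Proof of Theorem 3.3

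**Outline:** We show that any algorithm on the tree model yields a filter (Lemma A.1), which gives the lower bound (Proposition A.2). We then turn a filter into a recovery algorithm (Proposition A.3). Finally, we use labels to improve an arbitrary filter by means of Lemma A.4. Two auxiliary probabilistic results are proved in Appendix D.

To *run* a filter at a discovered, unqueried node $v$, we use $v$ as its root and hide from it all other nodes discovered before the run. To *iterate* a filter from a set, we call that set generation 0. We run the filter at each node of generation $i$ in turn, and the returned nodes form generation $i+1$. Because of the hiding, these nodes are distinct and are still unqueried when their turn comes.

In the analysis, the past includes the knowledge of which discovered nodes lie in $K$. We use three facts.

- **(F1)** A run at an outside node sees only outside nodes, none of whose labels has been revealed before.
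- **(F2)** In the tree model, a run at a node of $K$ sees a sample from $\mathbb P_1$ that is independent of the past. In Definition 2.1, the pairs of unqueried nodes of $K$ are unexposed, as are their labels and outside branches. So if $o(k)$ nodes of $K$ have been discovered, what a fixed filter sees at a node of $K$ is within total variation $o(1)$ of what it sees under $\mathbb P_1$. This is uniform in $\mu$ and in the past.
- **(F3)** Iterating a filter with gain $A>1$ and size $B$ for $g$ generations gives a filter with gain $A^g$ and size $2B^g$.

Let $X\sim\mathrm{Poi}(c)$ and $X'\sim\mathrm{Poi}(b)$ be independent, and put $c_R=\mathbb E[X\mathbf 1\{X+X'<R\}]$. Then $c_R\to c$ as $R\to\infty$.

**Lemma A.1.** *There are $R_0,c_0>0$, depending only on $b$ and $c$, with the following property. Suppose that an algorithm on the tree model makes at most $T$ queries, of which on average $Y$ are in $K$. Then it can be converted, without knowledge of $\mu$, into a filter of size $R_0T$ and gain at least $c_0Y$.*

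*Proof.* Fix $R_0$ with $c_0:=c_{R_0}-1>0$. Run the algorithm, and return all unqueried neighbors of the queried nodes that have degree at most $R_0$. When a node of $K$ is queried, its numbers of children inside and outside $K$ are distributed as $(X,X')$, independently of the past. Hence the queried nodes of degree at most $R_0$ have on average at least $c_{R_0}Y$ children in $K$. On average at most $Y$ of these children are queried. ∎

**Proposition A.2.** *With probability $1-o(1)$, an algorithm that makes $T\le k^{\kappa-\eta}$ queries discovers $o(k)$ nodes of $K$.*

*Proof.* A query in $K$ discovers on average at most $c$ new nodes of $K$, and an outside query discovers none. This settles the case $\kappa=1$.

Otherwise $\kappa=\alpha/2$. Run the algorithm on the tree model. By Lemma A.1 and the definition of $\alpha$,
$$Y\le(R_0T)^{1/\alpha}/c_0=O(k^{1/2-\eta/\alpha}).$$
By Markov's inequality, with probability $1-o(1)$ it discovers fewer than $m=k^{1/2-\eta/(2\alpha)}$ nodes of $K$.

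Now couple the two models one query at a time, while fewer than $m$ nodes of $K$ are discovered. Labels and outside branches can be coupled exactly. A query in $K$ reveals a new edge to a discovered node with probability at most $cm/k$. Its number of new neighbors in $K$ is within total variation $O(m/k)$ of $\mathrm{Poi}(c)$. There are at most $m$ such queries, so the coupling fails with probability $O(m^2/k)=o(1)$. ∎

Since $\mathrm{F1}(C)\le2|C\cap K|/k$, this proves part 2. Part 1 follows from the next result.

**Proposition A.3.** *Suppose that a filter has size $B$ and gain $A\ge A_0>1$, and put $\bar\alpha=\log B/\log A_0$. Then the core can be recovered with exponent $\max\{1,\bar\alpha/2\}$. Given the filter and $A_0$, the algorithm does not depend on $\mu$, and its guarantee is uniform in $\mu$.*

*Proof.* Let $\eta>0$, and let $\xi>0$ be small in terms of $\eta$ and $\rho$.

*Constants.* A *capped step* queries a node and, if its degree is at most $R$, returns its undiscovered neighbors. Iterate this step in the tree model. The nodes of $K$ obtained below each child of the root in $K$ form a Galton–Watson tree of mean $c_R$, whose survival probability tends to $\pi$ as $R\to\infty$. Put $c'=(1+c)/2$ and make the following choices in order.

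- Choose $R$ so that $c_R>c'$ and, with probability at least $\rho-\xi$, two of these trees are infinite.
- Choose an integer $J\ge1$ so that $\delta=1/(J+1)$ satisfies $\bar\alpha\delta\le\eta/2$ and $2\delta\log R/\log c'\le\min\{\eta/2,1/4\}$.
- Choose $z\ge1$ so that the error bound of Lemma D.1 is at most $\xi$ in each application below. This is possible uniformly for $A\in[A_0,B]$.
- Choose $r$ so that, with probability at least $\rho-2\xi$, two children of the root each have at least $z$ descendants in $K$ in generation $r$. Call the root *good* in this case.

Set
$$u_j=\lceil k^{j\delta}\rceil,\qquad m_j=k^{(1+j\delta)/2+\delta/8},\qquad g_j=\Big\lceil\frac{\log(m_j/u_{j-1})}{\log A}\Big\rceil,\qquad g=\Big\lceil\frac{2\delta\log k}{\log c'}\Big\rceil.$$

*The algorithm.* An *attempt* consists of three stages.

1. Iterate the capped step from $s$ for $r$ generations. Choose a node $s'$ in generation 1. Color the nodes of generation $r$ red if they descend from $s'$, and blue otherwise.
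2. For $j=1,\dots,J$, perform phase $j$. Iterate the filter from the colored nodes for $g_j$ generations, with colors inherited, and then query the whole last generation. A node is *certified* if it is first discovered by these last queries and has a neighbor of each color in the last generation. If fewer than $2u_j$ nodes are certified, abandon the attempt. Otherwise erase all colors, and color $u_j$ certified nodes red and $u_j$ others blue.
3. Run $r+g+2$ rounds of breadth-first search from the colored nodes, hiding nothing. In the first two rounds, continue only through nodes of degree at most $\log k$. Afterwards, continue only through nodes of degree at most $R$.

The algorithm knows neither $A$ nor the right $s'$. It makes a separate attempt, starting afresh, for every $s'$ and every tuple $(g_j)$ bounded by the tuple computed from $A_0$. There are $(\log k)^{O(1)}$ attempts. It outputs the 2-edge-connected component $C$ of $s$ in the graph of all revealed edges.

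*Cost.* Put $x=(j-1)\delta\in[0,1]$. The number of queries in phase $j$ is
$$O\big(u_{j-1}(m_j/u_{j-1})^{\bar\alpha}\big)=O\big(k^{x+\bar\alpha(1-x)/2+\bar\alpha\delta}\big)=O\big(k^{\max\{1,\bar\alpha/2\}+\eta/2}\big).$$
Stage 3 uses $O(u_JR^g\log^2k)=O(k^{1+\eta/2}\log^2k)$ queries. The total is within the required bound.

*No false positives.* Edges that leave $K$ are bridges. Hence $C\subseteq K$, and $C\subseteq\mathrm{core}$ whenever $|C|>1$. A node certified in phase 1 lies on a revealed cycle through $s$. A node certified later lies on a revealed simple path between two nodes certified in the preceding phase. A simple path between two nodes of $C$ stays in $C$. By induction, all certified nodes belong to $C$, and thus to $K$.

*The phases succeed.* The seed is good with probability at least $\rho-2\xi-o(1)$. In that case, consider the attempt with the correct tuple $(g_j)$ in which $s'$ is one of the two children witnessing this. Stop the analysis if more than $k^{1-\delta/4}$ nodes of $K$ are discovered.

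Before stopping, (F2) shows that each run at a node of $K$ returns on average $A+o(1)$ nodes of $K$, given the past. Since $g_j=O(\log k)$, the expected number of nodes of $K$ discovered in phase $j$ up to stopping is at most
$$O\big(u_{j-1}(A+o(1))^{g_j}\big)=m_jk^{o(1)}\le k^{1-3\delta/8+o(1)}.$$
So stopping has probability $o(1)$.

Apply Lemma D.1 to the nodes of $K$ of each color, with $A'=A^{1-\delta/16}$ and $A''=(A+A')/2$. It shows that the last generation of phase $j$ contains at least $m_jk^{-\delta/16}$ nodes of $K$ of each color. The failure probability is at most $2\xi$ in phase 1 and $o(1)$ in later phases.

Each of the at least $k/2$ undiscovered nodes of $K$ is then certified independently, with probability
$$\Omega\big((m_jk^{-\delta/16}/k)^2\big)=\Omega(k^{j\delta+\delta/8-1}).$$
By the Chernoff bound, at least $2u_j$ nodes are certified with probability $1-o(1)$. Let $\mathcal E$ be the event that $s$ is good and this attempt completes all phases without stopping. We have shown that $\mathbb P(\mathcal E)\ge\rho-4\xi-o(1)$.

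*The last stage covers the core.* Condition on the history of this attempt through phase $J$, and assume $\mathcal E$. Let $w$ be uniform in $K$, so that $w$ is undiscovered with probability $1-o(1)$. For the analysis only, iterate the capped step from $w$ for $r+g$ generations.

This takes $O(k^{1/4})$ queries, so with probability $1-o(1)$ it reveals no cycle among the newly discovered nodes. Until it does, the only queried neighbor of an unqueried new node is its parent. A query in $K$ finds any further discovered neighbor with conditional probability $o(1)$. Each capped step in $K$ therefore behaves as in the tree model, up to total variation $o(1)$.

It follows that $w$ is good with probability at least $\rho-2\xi-o(1)$. Apply Lemma D.1 to its two branches, with $A'=c'$ and $A''=(c'+c_R)/2$. Except with probability $2\xi+o(1)$, each branch ends in at least $k^{2\delta}$ unqueried nodes of $K$.

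The pairs between these nodes and the colored nodes are unexposed, and each color has $u_J\ge k^{1-\delta}$ nodes. So the first branch has an edge to a red node, and the second has an edge to a blue node, except with probability $2(1-c/k)^{k^{1+\delta}}=o(1)$.

We obtain a simple path through $w$ between two nodes of $C$. Apart from the two nodes at each end, all its nodes have degree at most $R$. With probability $1-o(1)$, every node of $K$ has degree at most $\log k$. Stage 3 then reveals the whole path, and $w\in C$. Hence
$$\mathbb E\big[|C|\,\mathbf 1_{\mathcal E}\big]\ge(\rho-4\xi)k\,\mathbb P(\mathcal E)-o(k).$$

On $\mathcal E$ we have $s\in C\subseteq\mathrm{core}$. Together with (1), this gives $\mathbb E[|\mathrm{core}\setminus C|\,\mathbf 1_{\mathcal E}]\le(4\xi+o(1))k$. Also $\mathbb P(s\in\mathrm{core})\to\rho$. By Markov's inequality, the failure probability given $s\in\mathrm{core}$ is at most $4\xi/\rho+4\xi/(\eta\rho^2)+o(1)$. This is less than $\eta$ for small $\xi$. ∎

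Labels reduce the number of nodes that a filter returns from an outside root, but only on average. We say that a filter has *leak at most $B'$* if one of the following holds:

- **(a)** on every rooted graph with independent $Q$ labels, it returns on average at most $B'$ nodes;
- **(b)** $\mu=\mathrm{PGW}(h)$, and under $\mathbb P_0$ it returns on average at most $B'$ nodes.

**Lemma A.4.** *If a filter has gain $A\ge A_0>1$ and leak at most $B'$, then*
$$\alpha\le\max\{1,\log B'/\log A_0\}.$$
*In case (a), the filters that approach this bound, and the lower bounds on their gains, can be chosen to be the same in all environments where $A\ge A_0$.*

*Proof.* Let $B$ be the size of the filter, and iterate it from the root of the tree model. By (F1) and (F2), the number $Z_g$ of nodes of $K$ in generation $g$ is a Galton–Watson process with mean $A$ and at most $B$ children per node. Thus $\mathbb EZ_g^2=O(A^{2g})$. The Paley–Zygmund inequality gives $\mathbb P(Z_g\ge A^g/2)\ge p_0$ for some $p_0=p_0(A_0,B)>0$.

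Let $N_g$ be the expected number of outside nodes in generation $g$. Given the past, a run at an outside node returns on average at most $B'$ nodes. In case (a) this follows from (F1). In case (b) it holds because the run sees a fresh sample from $\mathbb P_0$. Hence $N_{g+1}\le B'N_g+BA^g$. With $M=\max\{A,B'\}$, the runs at generations $0,\dots,g$ use on average at most $B^2(g+1)^2M^g$ queries.

Now stop the iteration after $T$ queries, and let $g$ be the largest integer with $B^2(g+1)^2M^g\le p_0T/2$. With probability at least $p_0/2$, we query at least $A^g/2$ nodes of $K$. So, as $T\to\infty$,
$$Y\ge T^{\log A/\log M-o(1)},$$
uniformly for $A\in[A_0,B]$. Since $\log M/\log A\le\max\{1,\log B'/\log A_0\}$, Lemma A.1 completes the proof. ∎

*Proof of part 3.* Let $\alpha_0$ be the infimum in Definition 3.1 over filters that ignore the labels, so that $\kappa_0=\max\{1,\alpha_0/2\}$. Fix $\xi>0$. By (F3), there are such filters with $\log B/\log A\le\alpha_0+\xi$ and $A$ arbitrarily large. Put $m=\lfloor\log_c((c-1)A/2)\rfloor$.

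Modify the filter so that it keeps a returned node only if two conditions hold. The node must have at least $m$ proper ancestors on the path by which it was discovered. The labels of the first $m$ of them must satisfy $\prod\ell(\tilde y)\ge e^{m(D-\xi)}$.

On average, at most $c^m/(c-1)\le A/2$ nodes of $K$ have depth less than $m$. The ancestors of any other returned node of $K$ have independent $P$ labels, which did not affect the original filter. By the law of large numbers, the new gain is at least $A/3$ when $A$ is large.

With $Q$ labels, the product has mean 1. By Markov's inequality, the leak is at most $Be^{-m(D-\xi)}$ in the sense of (a). Apply Lemma A.4, let $A\to\infty$, and then let $\xi\to0$. We obtain $\alpha\le\max\{1,\alpha_0-D/\log c\}$, which implies the claim. ∎

## Appendix B. Proof of Theorem 3.4

**Outline:** Proposition B.1 constructs a filter by selecting paths according to their likelihood. Proposition B.2 shows that no filter does better, even if it is shown the entire labelled tree.

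Under $\mathbb P_0$, the branches below the root form a Poisson process of intensity $h\mathbb P_0$. Under $\mathbb P_1$, their intensity is $b\mathbb P_0+c\mathbb P_1$. So (2) computes the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$, given the answers to all queries at depth less than $t$.

In particular, $(L_t)$ is a positive $\mathbb P_0$-martingale. Hence $\Psi_t(1)=c$, and $\Psi_t(\beta)$ is nondecreasing in $t$. By induction on $t$, all positive moments of $L_t$ are finite, so $\Psi_t$ is smooth. Also $\beta_*>1$, because $\Psi\ge\Psi_0>1$ near $\beta=1$.

Let $v_0,\dots,v_j=v$ be the path from the root to a node $v$ of depth $|v|=j$. For $i<j$, let $\tau_i$ be the subtree at $v_i$ with the branch of $v_{i+1}$ deleted. Let $\tau_j$ be the subtree at $v$. Applying the Mecke formula for Poisson processes $j$ times gives, for every $F\ge0$,
$$\mathbb E_0\sum_{|v|=j}F(\tau_0,\dots,\tau_j)=h^j\int F\,d\mathbb P_0^{\otimes(j+1)},\qquad \mathbb E_1\sum_{|v|=j,\ v\in K}F(\tau_0,\dots,\tau_j)=c^j\int F\,d\mathbb P_1^{\otimes(j+1)}.\tag{3}$$

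**Proposition B.1.** *If $1<\beta<\beta_*$, then $\alpha\le\beta/(\beta-1)$.*

*Proof.* The relatively open sets $\{\Psi_t>1\}$ increase with $t$ and cover $[1,\beta]$. By compactness, there is $t$ such that $\Lambda=\log\Psi_t$ is positive on $[1,\beta]$. Let $u$ minimize $\Lambda$ on this interval, put $x=\Lambda'(u)$, and fix $\xi>0$.

Query all nodes at depth less than $m+t$. For a node $v$ at depth $m+t$, compute
$$S=\sum_{i=0}^{m-1}X_i,\qquad X_i=\log\Big(\frac ch L_t(\tau_i)\Big).$$
This uses only the answers already obtained. Return $v$ on the event $\mathcal A=\{|S-mx|\le m\xi\}$.

Let $\widehat{\mathbb P}$ make the $X_i$ independent, each with density $he^{uX_i}/\Psi_t(u)$ relative to its law under $\mathbb P_0$. Their mean under $\widehat{\mathbb P}$ is $x$, so $\widehat{\mathbb P}(\mathcal A)\ge1/2$ for large $m$. The law of $X_i$ under $\mathbb P_1$ has density $(h/c)e^{X_i}$ relative to its law under $\mathbb P_0$. By (3), the gain $A$ and leak $B'$ satisfy
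$$A=c^te^{m\Lambda(u)}\,\widehat{\mathbb E}\big[e^{-(u-1)S}\mathbf 1_{\mathcal A}\big]\ge\tfrac12c^te^{m[\Lambda(u)-(u-1)x-\beta\xi]},$$
$$B'=h^te^{m\Lambda(u)}\,\widehat{\mathbb E}\big[e^{-uS}\mathbf 1_{\mathcal A}\big]\le h^te^{m[\Lambda(u)-ux+\beta\xi]}.$$
To obtain a filter of finite size, return nothing once the number of discovered nodes exceeds a large constant. By monotone convergence, this can be done while keeping half of the gain. It does not increase the leak.

Put $r_1=\Lambda(u)-(u-1)x$ and $r_0=\Lambda(u)-ux$. There are three cases.

- If $x=0$, then $r_0=r_1=\Lambda(u)>0$.
- If $x>0$, then $u=1$, so $r_1=\log c>0$ and $r_0<r_1$.
- If $x<0$, then $u=\beta$, so $r_1>0$ and
$$\frac{r_0}{r_1}=\frac{\Lambda(\beta)+\beta|x|}{\Lambda(\beta)+(\beta-1)|x|}\le\frac\beta{\beta-1}.$$

Apply case (b) of Lemma A.4, let $m\to\infty$, and then let $\xi\to0$. This gives $\alpha\le\max\{1,r_0/r_1\}\le\beta/(\beta-1)$. ∎

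**Proposition B.2.** *If $\beta>1$ and $\Psi(\beta)\le1$, then $\alpha\ge\beta/(\beta-1)$.*

*Proof.* The martingale $(L_t)$ has bounded $\beta$-th moments. So it converges, almost surely and in $\beta$-th mean, to the density $L=d\mathbb P_1/d\mathbb P_0$ of the entire labelled tree. The limit satisfies (2), and it is positive because $b>0$. Moreover, $\Psi(\beta)=h\,\mathbb E_0(cL/h)^\beta$.

Write $L_v$ for the value of $L$ on the subtree at $v$. Let $p_v$ be the $\mathbb P_1$-probability that $v\in K$, given the entire labelled tree. The branches below a node of $K$ are a superposition of Poisson processes with intensities $c\mathbb P_1$ and $b\mathbb P_0$. Therefore, for $|v|=j$,
$$p_v=\prod_{i=1}^j\frac{cL_{v_i}}{b+cL_{v_i}}.$$
We claim that
$$\mathbb E_1\sum_vp_v^\gamma<\infty\qquad\text{for every }\gamma>\beta.\tag{4}$$

Put $X_i=\log(cL(\tau_i)/h)$, $S_0=0$, $S_i=X_1+\dots+X_i$ and $\bar S_j=\max_{0\le i\le j}S_i$. By (2), we have $L_{v_i}=L(\tau_i)(b+cL_{v_{i+1}})/h$ for $i<j$. Telescoping the product for $p_v$ and unrolling this recursion give
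$$p_v=\frac{L(\tau_0)e^{S_j}}{L_{v_0}},\qquad L_{v_0}=L(\tau_0)\Big(\frac bh\sum_{i<j}e^{S_i}+e^{S_j}\Big)\ge\min\Big\{1,\frac bh\Big\}L(\tau_0)e^{\bar S_j}.$$

Let $C_1=\max\{1,h/b\}^{\gamma-1}$. We change measure to $\mathbb P_0$, and use (3) and $\mathbb E_0L=1$, to get
$$\mathbb E_1\sum_{|v|=j}p_v^\gamma=\mathbb E_0\sum_{|v|=j}L_{v_0}p_v^\gamma\le C_1h^j\,\mathbb E\,e^{\gamma S_j-(\gamma-1)\bar S_j}.$$
In the last expectation, the steps $X_i$ are independent copies of $\log(cL/h)$ under $\mathbb P_0$. Tilt each step by the density $he^{\beta X_i}/\Psi(\beta)$, and denote the tilted expectation by $\widehat{\mathbb E}$. The right side becomes
$$C_1\Psi(\beta)^j\,\widehat{\mathbb E}\exp\big(-(\beta-1)\bar S_j-(\gamma-\beta)(\bar S_j-S_j)\big).$$
The steps are not almost surely zero, since otherwise $\Psi(\beta)=\Psi(1)=c>1$. As $\Psi(\beta)\le1$, Lemma D.2 shows that these terms are summable over $j$. This proves (4).

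The set $U$ returned by a filter is a function of the labelled tree and independent randomness, and $|U|\le B$. By Hölder's inequality and (4), there is a constant $C_2$ such that every filter satisfies
$$A=\mathbb E_1\sum_{v\in U}p_v\le B^{1-1/\gamma}\Big(\mathbb E_1\sum_vp_v^\gamma\Big)^{1/\gamma}=C_2B^{1-1/\gamma}.$$
If $A>1$, apply this to the iterated filters of (F3) and let $g\to\infty$. This gives $A\le B^{1-1/\gamma}$. Letting $\gamma\downarrow\beta$ completes the proof. ∎

The two propositions, together with $\alpha\ge1$, prove Theorem 3.4.

## Appendix C. Proof of Theorem 3.5

Write $\theta=c/d$ and $\varphi(x)=(1+\chi^2)e^{\lambda(x-1)}$.

*Proof of part 1.* The function $\lambda e^{1-\lambda}$ is increasing on $(0,1]$, so $\omega<1$. For $h=d$, the recursion (2) gives
$$\mathbb EL_{t+1}^2=(1+\chi^2)\exp\big(d\theta^2(\mathbb EL_t^2-1)\big)=\varphi(\mathbb EL_t^2).$$
We have $\mathbb EL_0^2=1\le1/\lambda$ and $\varphi(1/\lambda)=\omega/\lambda<1/\lambda$. By induction, $\mathbb EL_t^2\le\omega/\lambda$ for all $t\ge1$, so $\Psi(2)\le\omega$.

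By Hölder's inequality, $\Psi(\beta)\le c^{2-\beta}\omega^{\beta-1}$ on $[1,2]$. The right side equals 1 when $(2-\beta)/(\beta-1)=\log(1/\omega)/\log c$. For this $\beta$, Theorem 3.4 gives
$$\kappa\ge\frac{\beta}{2(\beta-1)}=1+\frac{\log(1/\omega)}{2\log c}.\qquad∎$$

*Proof of part 2.* By Lemma A.4 and Proposition A.3, it suffices to construct one filter that, in every environment, has gain at least $A_0>1$ and leak at most $A_0^2$ in the sense of (a). In this proof, asymptotics refer to $d\to\infty$ with $\lambda$, the label accuracy and an integer $t$ fixed.

*Removing the environment.* Let $\Delta$ be the largest even integer that is at most $d-d^{2/3}$. The filter builds a $\Delta$-ary tree of depth $t$, which we call its *view*. When it queries a node, it chooses $\Delta$ of the previously undiscovered neighbors, in random order, as the children. If there are too few, it adds dummy children, whose subtrees are simulated with independent $Q$ labels.

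No real node occurs twice in the view. So on any graph with independent $Q$ labels, the labels of the view are independent with law $Q$.

Under $\mathbb P_1$, a node of $K$ has fewer than $\Delta$ children with probability $e^{-\Omega(d^{1/3})}$. The view has $O(d^t)$ nodes. It is therefore within total variation $o(1/d)$ of the following *ideal law*, uniformly in $\mu$. The root is in $K$, each child of a node of $K$ is in $K$ independently with probability $\theta$, and all other nodes are outside. The labels are drawn from $P$ and $Q$ accordingly.

*Moments.* The likelihood ratio of the ideal law to independent $Q$ labels, for the first $i$ levels, satisfies
$$\tilde L_0=1,\qquad\tilde L_{i+1}=\ell(\tilde y)\prod_{j=1}^\Delta\big(1+\theta(\tilde L_i^{(j)}-1)\big).$$
Let $V_i$ be the variance of $\tilde L_i$ under $Q$ labels. Under the same law,
$$1+V_{i+1}=(1+\chi^2)(1+\theta^2V_i)^\Delta,\qquad \mathbb E\tilde L_{i+1}^3=\mathbb E_Q\ell^3\,\big(1+3\theta^2V_i+\theta^3\mathbb E(\tilde L_i-1)^3\big)^\Delta.$$
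Since $\Delta\theta^2\to\lambda$, induction shows that $\mathbb E\tilde L_t^3=O(1)$ and that $1+V_t$ converges to the $t$-th iterate of $\varphi$ at 1.

The minimum of $\varphi(x)/x$ over $x\ge1$ is $(1+\chi^2)\lambda e^{1-\lambda}$ if $\lambda\le1$, and $1+\chi^2$ otherwise. In both cases it exceeds 1, so the iterates diverge. Fix $\zeta=\min\{1/4,\lambda/20\}$, and choose $t$ so that $\lim_{d\to\infty}V_t>8/(\lambda\zeta)$.

*The filter.* Over the first $\Delta/2$ children of the root, compute
$$W=\sum_{j\le\Delta/2}(\tilde L_t^{(j)}-1).$$
If $W\ge\theta\Delta V_t/4$, return the real nodes among the other $\Delta/2$ children, which are left unqueried. Otherwise return nothing.

With $Q$ labels, $W$ has mean 0 and variance $\Delta V_t/2$. Under the ideal law its terms are independent. Each has mean $\theta V_t$ and second moment at most $V_t+\theta\,\mathbb E[\tilde L_t(\tilde L_t-1)^2]=V_t+o(1)$. By Chebyshev's inequality, both error probabilities of the test are at most
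$$\frac{8+o(1)}{\lambda V_t}\le\zeta.$$

The leak is therefore at most $\zeta d/2\le c^2/40$. Under the ideal law, the test is independent of the second half of the children. So the gain is at least $(1-\zeta)\theta\Delta/2-o(1)\ge c/3$. Since $c=\sqrt{\lambda d}\to\infty$, the choice $A_0=c/3$ meets both requirements. ∎

## Appendix D. Auxiliary probabilistic results

**Lemma D.1 (Growth).** *Let $1<A'<A''\le B$. Suppose that individuals are processed one at a time, generation by generation. Each has at most $B$ children, and on average at least $A''$ given the past. Let $Z_i$ be the size of generation $i$, and suppose that $Z_0\ge z$. Then $Z_i\ge Z_0(A')^i$ for all $i$, except with probability at most*
$$\sum_{i\ge0}\exp\Big(-\frac{(A''-A')^2z(A')^i}{2B^2}\Big),$$
*which tends to 0 as $z\to\infty$. If the assumption on the mean holds only until a stopping time, then the conclusion holds for the generations completed before that time.*

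*Proof.* Given the past at the start of generation $i$, Azuma's inequality bounds the probability of $Z_{i+1}<A'Z_i$ by $\exp(-(A''-A')^2Z_i/(2B^2))$. Sum over the first generation at which this happens. For the last statement, give every individual $B$ fictitious children after the stopping time. ∎

**Lemma D.2 (Ladder sums).** *Let $(S_j)$ be a random walk from 0 whose independent, identically distributed steps are not almost surely zero. Let $\bar S_j=\max_{0\le i\le j}S_i$. Then for all $x,y>0$,*
$$\sum_{j\ge0}\mathbb E\exp\big(-x\bar S_j-y(\bar S_j-S_j)\big)<\infty.$$

*Proof.* Split the walk at the first time it attains $\bar S_j$, and reverse the order of the later steps. The sum factors as
$$\Big(\sum_{i\ge0}\mathbb E\big[e^{-xS_i}\mathbf 1\{S_i>S_l\text{ for all }l<i\}\big]\Big)\Big(\sum_{i\ge0}\mathbb E\big[e^{yS_i}\mathbf 1\{S_i\le S_l\text{ for all }l<i\}\big]\Big).$$
Let $\sigma_+=\min\{i\ge1:S_i>0\}$ and $\sigma_-=\min\{i\ge1:S_i\le0\}$. By the strong Markov property at successive records, the two factors are geometric series with ratios
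$$\mathbb E\big[e^{-xS_{\sigma_+}}\mathbf 1\{\sigma_+<\infty\}\big]\qquad\text{and}\qquad\mathbb E\big[e^{yS_{\sigma_-}}\mathbf 1\{\sigma_-<\infty\}\big].$$
The first ratio is less than 1 because $S_{\sigma_+}>0$. If negative steps have positive probability, then $S_{\sigma_-}<0$ with positive probability. Otherwise positive steps have positive probability, and then $\sigma_-=\infty$ with positive probability. In both cases the second ratio is less than 1. ∎
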